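# Exact Spike-Time Gradients in Sparse, Randomly Driven QIF Networks Start to Explode at Weights of Order 1/(K log K)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of quadratic integrate-and-fire neurons (QIFs) can be trained with exact gradients because their spike times depend continuously on the parameters. For a class of recurrent networks, we determine up to a constant factor the synaptic strength at which these gradients explode. The networks have large degree $K$, no short cycles, and delayed exponential synapses of comparable magnitude $w$. Each neuron receives independent random kicks with a shunting component. For $w\le c/(K\log K)$, derivatives with respect to initial voltages decay exponentially, and weight gradients stay bounded in probability. For $w\ge C/(K\log K)$, on sufficiently large strongly connected expanders, every component of the spike-time gradient almost surely grows exponentially in time. This second statement holds for arbitrary signs up to weights of order $1/K$, and for random signs up to order $1/\sqrt K$. Chaos thus begins while the total recurrent current still vanishes as $K\to\infty$.

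***Introduction.*** Exact gradient descent in spiking networks is hampered by spikes that appear or vanish in the middle of a trial. Klos and Memmesheimer showed that QIFs are free of such events [1], and a later comparison found that QIFs also train better than leaky integrate-and-fire neurons [2]. Continuity, however, does not bound the size of the gradient. Because of possible chaos, the learning examples of [1] were limited to ten membrane time constants. This raises the question for which weights the exact gradient remains usable in long trials.

For random rate networks with $K$ inputs per unit, mean-field theory places the onset of chaos at weights of order $1/\sqrt K$ [3], and it now describes the whole Lyapunov spectrum [4]. Inhibitory leaky integrate-and-fire networks can be stable even when they fire irregularly [5]. QIF networks are often chaotic in simulations [6–8], although a single noise-driven QIF is stable [9]. A transition to unreliable firing has been derived by averaging approximations [10]. Heuristic arguments also show that weak coupling can raise the Lyapunov exponent of units whose expansion rates fluctuate [11,12]. Positive exponents have been proved for certain other randomly forced systems [13,14]. We know of no such proof for large recurrent spiking networks.

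Here we prove that in large, sparse, locally tree-like QIF networks with delays and random external kicks, stability gives way to chaos at weights of order $1/(K\log K)$. The result concerns a fixed finite network and infinite time, and it uses no mean-field approximation. The threshold is this low because of the continuity that makes QIFs trainable.

***Network model.*** After a shift of the voltage and a choice of units, the $N$ neurons obey

$$\dot v_k=v_k^2+q_0+I_k(t),\qquad I_k=\sum_{j\to k}w_{kj}s_j,\qquad s_j(t)=\sum_{t_j}\kappa(t-t_j-\Delta).$$

Here $q_0\in\mathbb R$, the $t_j$ are the spike times of neuron $j$, and $\kappa(t)=e^{-t/\tau_s}\mathbf 1_{t\ge0}$. The delay $\Delta\ge2$ is an integer. As in [1], a neuron spikes when its voltage reaches $+\infty$ and continues from $-\infty$. The initial voltages are arbitrary real numbers, and there are no spikes before time $0$.

In each *window* $[n,n+1)$, neuron $k$ receives one external kick at a uniformly distributed time $\sigma_{k,n}$,

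$$v_k\mapsto av_k+b.$$

The term $b$ is a brief current pulse, and the factor $a$ is a brief shunting conductance. The pair $(a,b)$ has a continuous, strictly positive density $\rho$ on $[a_0,1]\times\mathbb R$, with $\rho(a,b)\le Ce^{-|b|/C}$. Any $a_0\in(0,1)$ is allowed, so the shunting may be arbitrarily weak. All kick times and all pairs $(a,b)$ are independent. The kicks are held fixed when we differentiate.

Fix $B\ge1$. Let $W=(w_{kj})$, and let $\Gamma(S)$ be the set of neurons postsynaptic to a set $S$. We use three assumptions.

* **(N1)** All in-degrees and out-degrees equal $K$, and $w/B\le|w_{kj}|\le w$ on every edge. The underlying undirected multigraph has no cycle shorter than $C\log K$, with $C$ as in the theorem.
* **(N2)** The graph is strongly connected, and $|\Gamma(S)|\ge\min(K|S|/2,\,N/24)$ for every $S$.
* **(N3)** Either $w\le B/K$, or $w\le B/\sqrt K$ and the spectral norm satisfies $\|W\|\le B\sqrt K\,w$.

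For large $K$, random regular graphs conditioned on having no short cycles satisfy (N2) with probability tending to one as $N\to\infty$. With independent, symmetric weights $\pm w$, they also satisfy the norm bound in (N3) for $B\ge2$ (Supplemental Material Sec. V).

***Threshold for exploding gradients.*** Let $p$ be one initial voltage or one synaptic weight. The limits below run through all spike times $t_{\rm sp}$ of the network.

**Theorem.** *There are $c,C,K_0>0$, depending only on $q_0,\tau_s,\Delta,\rho,B$, such that the following holds for $K\ge K_0$.*

*(i) Assume (N1) and $w\le c/(K\log K)$. If $p$ is an initial voltage, then almost surely*

$$\limsup_{t_{\rm sp}\to\infty}\frac1{t_{\rm sp}}\log\Big|\frac{\partial t_{\rm sp}}{\partial p}\Big|\le-\frac{c}{\log K}.$$

*If $p$ is a weight, then $\sup_n\mathbb E\max_{t_{\rm sp}\in[n,n+1)}|\partial t_{\rm sp}/\partial p|^{1/2}<\infty$.*

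*(ii) Assume (N1)–(N3), $w\ge C/(K\log K)$ and $N\ge N_0(K)$. Then almost surely, for every $p$,*

$$\liminf_{t_{\rm sp}\to\infty}\frac1{t_{\rm sp}}\log\Big|\frac{\partial t_{\rm sp}}{\partial p}\Big|\ge c\,\frac{\log(Kw\log K)}{\log K}>0.$$

For an initial voltage $p$, part (ii) says that the driven network has a positive Lyapunov exponent.

***Continuity forces rare amplification.*** The following heuristic explains the threshold. Since spikes do not appear or vanish within a trial, the map from an earlier to a later phase of a neuron is a diffeomorphism of the circle. Its derivative therefore averages to one. Noise makes the derivative exponentially small for typical phases, so exceptional phases must make up the difference. As a result, a neuron amplifies a perturbation by a factor $h$ with probability about $1/h$.

A spike passes its perturbation to $K$ neurons, reduced by a factor $w$. About $Kw/y$ of them amplify it to $y$ times its original size. Each octave of $y$ thus contributes a total size $Kw$, and about $\log K$ octaves are available. The gain per generation is of order $Kw\log K$.

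***Consequences for standard weight scalings.*** Consider graphs satisfying (N1) and (N2), with $K$ and then $N$ sufficiently large.

The mean-field scaling $w=J/K$ is chaotic for every $J>0$ and every sign pattern. This includes purely inhibitory networks and networks obeying Dale's law. Chaos is already present at $w=C/(K\log K)$, where every recurrent current is $O(1/\log K)$ at all times (Lemma 2).

With random signs, the scaling $w=g/\sqrt K$ is chaotic for every $g>0$, and the exponent stays bounded away from zero as $K\to\infty$. In contrast, the rate network $\dot x=-x+W\tanh x+\text{input}$ is contracting whenever $\|W\|<1$, which here holds for $g<1/2$.

The theorem applies to every weight matrix that meets its assumptions. Within this class, neither initialization nor training can produce weights that avoid the explosion on fresh input.

***Discussion.*** A threshold of order $1/(K\log K)$ is familiar from Anderson localization on trees [15–17], and our proof borrows from that subject. Part (i) uses fractional moments [18]. Single-neuron contraction follows Furstenberg's unitary-operator method [19,20]. Cancellations are excluded by averaging over one variable, in the spirit of Wegner [21]. The link between typical contraction and rare expansion is known for stochastic flows [22]. The main new step is to follow rare amplifications through a recurrent network that generates its own inputs, without knowing its stationary state.

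The constants are not optimized, and $N_0(K)$ is very large. We do not show that there is a single transition between the two bounds. Delays, shunting and the absence of short cycles are used in the proof, so the small, fully connected network of [1] is not covered. The theorem also does not preclude learning in short trials. For long trials in the networks considered here, it shows that weight scales taken from rate networks are too large by a factor of order $\sqrt K\log K$.

---

# Supplemental Material

## I. Materials and methods

Constants $c,C>0$ may change from line to line. They depend on the fixed model parameters and on the input bound $U$ or $Q$ of the lemma at hand. A subscript $K$ marks additional dependence on $K$. We write $L=\log K$ and take $K$ large. The superscripts $-$ and $+$ denote values just before and just after a kick. Empty maxima are zero.

### A. Phase representation

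Let $q=q_0+I$ and $\theta=\arctan v\in\mathbb R/\pi\mathbb Z$. Between kicks,

$$\dot\theta=1+(q-1)\cos^2\theta .$$

Spikes occur at the *threshold* $\theta=\pi/2$, where $\dot\theta=1$. Kicks fix this point.

Writing $v=x_1/x_2$ gives the linear system $\dot x_1=qx_2$, $\dot x_2=-x_1$. A kick acts by the matrix $a^{-1/2}\begin{pmatrix}a&b\\0&1\end{pmatrix}$. Let $G(t,t')\in SL_2(\mathbb R)$ be the transfer matrix from $t'$ to $t$, and let $e_\theta=(\sin\theta,\cos\theta)$. At fixed input,

$$M(t,t'):=\frac{\partial\theta(t)}{\partial\theta(t')}=|G(t,t')e_{\theta(t')}|^{-2},\qquad \int M(t,t')\,\frac{d\theta(t')}{\pi}=1. \tag{S1}$$

In particular, $\|G\|^{-2}\le M\le\|G\|^2$. Define

$$u_n=\int_n^{n+1}|I|\,dt,\qquad g_n=|q_0-1|+u_n+\log\frac{2+b_n^2}{a_0}.$$

Between kicks, $|\frac{d}{dt}\log|x|^2|\le|q-1|$. Hence $\|G(t,t')\|^2\le e^{g_n}$ for $t,t'\in[n,n+1]$.

### B. Tangent dynamics

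Write $\delta=\partial/\partial p$. Almost surely, no kick coincides with a spike or a spike arrival. The variational equations read

$$\delta\theta(t)=M(t,t')\,\delta\theta(t')+\int_{[t',t)}M(t,r)\cos^2\theta(r)\,\delta I(dr),\qquad \delta t_{\rm sp}=-\delta\theta(t_{\rm sp}). \tag{S2}$$

A spike of $j$ that arrives at $t_*=t_j+\Delta$ contributes to $\delta I_k$ the measure

$$\delta w_{kj}\,\kappa(r-t_*)\,dr-w_{kj}\,\delta t_j\big[\mathrm{Dirac}_{t_*}(dr)-\tau_s^{-1}\kappa(r-t_*)\,dr\big]. \tag{S3}$$

We take $\delta\theta$ left-continuous. Coincidences between spikes and arrivals are harmless, since $\cos\theta=0$ at a spike [1].

The following observation controls cancellations. Describe one kick by $(\sigma,a,v^+)$ instead of $(\sigma,a,b)$. Given the past and $\sigma$, the pair $(a,v^+)$ has density $\rho(a,v^+-av^-)$. If we vary $a$ while holding $\sigma$, $v^+$ and all other kicks fixed, no trajectory in the network changes. The tangent equations change only through

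$$\delta\theta^+=a\,\frac{1+(v^-)^2}{1+(v^+)^2}\,\delta\theta^-. \tag{S4}$$

Thus *every later tangent variable is affine in $a$*. An affine function whose slope has modulus at least $x$ has modulus at least $(1-a_0)x/4$ on at least half of $[a_0,1]$.

### C. Conditioning and locality

Let $\mathcal F_n$ be generated by all kicks before time $n$ and by the kick times $\sigma_{k,n}$. Since $\Delta\ge2$, it determines $I_k$ and $\delta I_k$ on $[n,n+2)$. It also determines the *sensitivity*

$$X_k(n)=\big|\delta\theta_k(\sigma_{k,n}^-)\cos\theta_k(\sigma_{k,n}^-)\big|.$$

Given the kicks before time $n$, a neuron's trajectory and tangent variables up to time $n+t$ depend only on kicks at most $t$ edges upstream. We use this for $t$ up to a constant multiple of $L$, and we choose the constant in (N1) afterwards. On such time spans, the absence of short cycles has two consequences.

* **(L1)** The remaining kicks of $k$ influence neither its presynaptic neurons nor their inputs.
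* **(L2)** The remaining kicks of one presynaptic neuron of $k$ do not influence the other presynaptic neurons of $k$.

By (L1), conditioning on the kicks of all other neurons turns $k$ into a single neuron with deterministic $I$ and $\delta I$.

### D. Activity bounds

**Lemma 1.** *Consider a kick-free interval of length at most $1$ on which $\int|q|\le Q$.*

*(a) For $R\ge1$, the set of times with $|v|\ge R$ has measure at most $C/R$.*

*(b) There is $R_Q$ such that $v(t)\ge R_Q$ implies a spike before $t+1/4$, provided the interval extends that far.*

*(c) Spikes are at least $4/Q$ apart, and there are at most $1+\sqrt Q/2$ of them.*

*Proof.* The variable $y=-1/v$ obeys $\dot y=1+qy^2$.

(a) Let $\varepsilon=1/R$. The integral of $\dot y$ over $\{|y|\le\varepsilon\}$ is at least the measure of this set minus $\varepsilon^2Q$. It is also the increment of a nondecreasing function of the lifted phase that gains $2\varepsilon$ per turn. The lifted phase moves by at most $2+Q$, so the integral is at most $C\varepsilon$.

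(b) Choose $\varepsilon=1/R_Q\le1/8$ with $4\varepsilon Q<1$. As long as $y\in[-2\varepsilon,0]$, we have $y(t+r)\ge-\varepsilon+r-4\varepsilon^2Q>-2\varepsilon+r$. So $y$ reaches $0$ at some $r<2\varepsilon$.

(c) Spikes are zeros of $x_2$, which solves $\ddot x_2+qx_2=0$. Lyapunov's inequality [23] states that $d\int|q|\ge4$ between consecutive zeros at distance $d$. This gives the spacing. Summing the square roots of these inequalities and applying Cauchy–Schwarz gives the count. ∎

**Lemma 2.** *Under (N1), all spike counts per window and all traces $s_j$ are at most $C(1+Kw)$. Hence $|I_k|\le CKw(1+Kw)$. If $\|W\|\le B^2$, then also $\sum_ku_{k,n}^2\le C\|W\|^2N$ for all $n$.*

*Proof.* The spike counts satisfy $\nu_{k,n}\le2+\sqrt{|q_0|+u_{k,n}}$ by Lemma 1(c). In window $n$ we have $s_j\le C\sum_{m<n}e^{-(n-m)/\tau_s}\nu_{j,m}$. We argue by induction on $n$.

If all earlier counts are at most $\bar\nu$, the new ones are at most $C+C\sqrt{Kw\bar\nu}$. This is at most $\bar\nu$ when $\bar\nu$ is a large multiple of $1+Kw$.

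If all earlier count vectors have Euclidean norm at most $\bar\nu\sqrt N$, then

$$\sum_ku_{k,n}^2\le\int_n^{n+1}|Ws|^2dt\le C\|W\|^2\bar\nu^2N.$$

The new counts then have mean square at most $C+C\|W\|\bar\nu$. This is at most $\bar\nu^2$ for a large constant $\bar\nu$. ∎

By Lemmas 1 and 2, a neuron spikes in each window with conditional probability bounded away from zero. So every neuron almost surely spikes infinitely often.

## II. Contraction, amplification and transmission

### A. Proof overview

We first study single neurons with deterministic $I$ and $\delta I$. All estimates are uniform in $\delta I$, so perturbations arriving from elsewhere cannot invalidate them. Lemma 3 shows that sensitivity is not lost abruptly. Lemmas 4 and 5 give typical contraction, which yields part (i) in Sec. III. Lemma 6 turns contraction into rare amplification, and Lemma 7 carries a perturbation across a synapse. Section IV combines the two into generations of growing perturbations and then passes to infinite time.

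### B. Persistence of sensitivity

**Lemma 3.** *Suppose $u_n,u_{n+1}\le U$, and let $0<\varepsilon<1$. Given $\mathcal F_n$, each of the following events has probability at most $C\varepsilon$:*

* *$X(n+1)<\varepsilon^3X(n)$;*
* *some spike in window $n+1$ has $|\delta t_{\rm sp}|<\varepsilon^2X(n)$.*

*Proof.* Assume $X(n)>0$. Let $t$ be $\sigma_{n+1}^-$ or the $i$th spike time in window $n+1$; there are boundedly many choices. Apply (S4) to kick $n$. For some $a_*$ that does not depend on $a$,

$$|\delta\theta(t)|=|\delta\theta^-|\,\frac{M(t,\sigma_n^-)}{a}\,|a-a_*|\ge|\delta\theta^-|\,e^{-g_n-g_{n+1}}|a-a_*|.$$

The tail bound on $\rho$ gives

$$\int\sup_a\rho(a,v^+-av^-)\,dv^+\le C(1+|v^-|)\le C/|\cos\theta^-|.$$

So $|a-a_*|<\varepsilon|\cos\theta^-|$ has probability at most $C\varepsilon$. The same bound holds for $e^{g_n+g_{n+1}}>1/\varepsilon$ by Markov's inequality, and for $|\cos\theta(\sigma_{n+1}^-)|<\varepsilon$ by Lemma 1(a). Outside these events, neither event of the lemma occurs. ∎

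### C. Typical contraction

**Lemma 4.** *For each $U$ there is $\chi<1$ with the following property. Suppose that $[m,n]$, with $m,n$ integers, contains $r$ disjoint pairs of consecutive windows with $u\le U$. Then*

$$\mathbb E\|G(n,m)\|^{-1}\le\mathbb E\int M(n,m)^{1/2}\,\frac{d\theta(m)}\pi\le\chi^r .$$

*Proof.* The first inequality follows from (S1). For the second, view $G$ as a circle map. The operator $\mathcal U_Gf=\sqrt{G'}\,f\circ G$ is unitary on $L^2(d\theta/\pi)$, and the middle expression equals $\langle1,\mathbb E\,\mathcal U_G1\rangle$. The averaged operator factorizes over windows into contractions. It therefore suffices to bound its norm by some $\chi<1$ for one pair of windows with $u\le U$.

Let $P=\mathbb E\,\mathcal U_\Xi$, where $\Xi$ is a random kick. Given the two kick times, the norm equals $\|P\mathcal U_FP\|$, where $F$ is the transfer matrix between the kicks. Fix a small $d_0=d_0(U)$. With probability at least $c$, the kicks are between $d_0$ and $2d_0$ apart. The solution starting at $x=(1,0)$ then keeps $x_1\ge1/2$, so $F$ lies in the compact set

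$$\mathcal K=\{F:\|F\|\le C,\ |F_{21}|\ge d_0/2\}.$$

No element of $\mathcal K$ fixes the threshold. It remains to prove $\sup_{\mathcal K}\|P\mathcal U_FP\|<1$.

Suppose unit vectors $f_i$ satisfy $\|Pf_i\|\to1$. We claim that the densities $|f_i|^2$ and $|Pf_i|^2$ both concentrate at the threshold. Indeed,

$$\mathbb E\|\mathcal U_\Xi f_i-Pf_i\|^2=1-\|Pf_i\|^2\to0,$$

and $\Xi$ pushes $|\mathcal U_\Xi f_i|^2d\theta$ forward to $|f_i|^2d\theta$. Joint subsequential limits $\mu,\mu'$ of the two densities therefore satisfy $\Xi_*\mu'=\mu$ for almost every kick, and by continuity for every kick. Taking $a=1$ shows that $\mu=\mu'$ is invariant under all translations of $v$. It is thus the point mass at $v=\infty$.

Now suppose $\|P\mathcal U_{F_i}Pf_i\|\to1$ with $F_i\to F\in\mathcal K$. Apply the claim to $f_i$ and to the normalized vectors $\mathcal U_{F_i}Pf_i$. Both $|Pf_i|^2$ and $|\mathcal U_{F_i}Pf_i|^2$ concentrate at the threshold. Hence $F$ fixes the threshold, a contradiction. ∎

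**Lemma 5.** *Suppose all $u_n\le U$. For $\alpha\in[1/2,1]$ and every initial phase, $\mathbb E\,M(n+r,n)^\alpha\le Ce^{-c(1-\alpha)r}$.*

*Proof.* For a uniformly distributed initial phase, this follows from Hölder's inequality between (S1) and Lemma 4. We may assume $c\le1$.

Let $m_r$ be the supremum of the expectation over initial phases and allowed inputs. We split according to the voltage $v^-$ before the first kick.

If $|v^-|\le R$, then $M(n+1,n)\le C(R)$. Moreover, given the kick time, $\theta(n+1)$ has density at most $C(R)$ by the tail bound on $\rho$. This case contributes at most $C(R)e^{-c(1-\alpha)r}$.

The event $|v^-|>R$ has probability at most $C/R$ by Lemma 1(a), and it is independent of $g_n$. This case contributes at most $(C/R)\,m_{r-1}$.

For large $R$ we obtain $m_r\le Ce^{-c(1-\alpha)r}+m_{r-1}/4$. The claim follows by induction. ∎

### D. Rare amplification

Set

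$$\Lambda=K^{1/8},\qquad\psi(x)=\min(x,\Lambda)\,\mathbf 1_{x\ge1}.$$

For an integer $T$, call an input *$U$-calm at $n$* if $u_n,u_{n+1}\le U$ and $\sum_{i=0}^Tu_{n+i}^2\le U^2(T+1)$.

**Lemma 6.** *For each $U$ there are $C_0,c>0$ and $U_1\ge U$ such that the following holds with $T=\lceil C_0L\rceil$. Let the input be $U$-calm at $n$, let $X(n)\ge x>0$, and put*

$$Z=\max\{X(m):\ n<m\le n+T,\ \ u_m,u_{m+1}\le U_1\}.$$

*Then for $1\le h\le K^2$,*

$$\mathbb E\big[\psi(Z/(hx))\,\big|\,\mathcal F_n\big]\ge cL/h .$$

*Proof.* Take $n=0$ and let $\ell_m=\log\|G(m,2)\|^2$. Then $\ell_2=0$ and $\ell_{m+1}-\ell_m\le g_m$.

*Step 1: most levels are visited.* At most $(T+1)/16$ of the windows $0,\dots,T$ have $u>4U$. So $[2,T]$ contains at least $T/4$ disjoint pairs of windows with $u\le4U$. By Lemma 4,

$$\mathbb P(\ell_T<3L)\le e^{3L/2}\chi^{T/4}\le1/4$$

for a suitable $C_0$.

Call $m\in[2,T-1]$ *large* if $g_m+g_{m+1}>U_1$. By calmness,

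$$\mathbb E\sum_{m\text{ large}}g_m\le U_1^{-1}\sum_m\mathbb E(g_m+g_{m+1})^2\le CT/U_1.$$

Choose $U_1$ so that the sum over large $m$ is at most $L/16$ with probability at least $3/4$.

Say that $\zeta\in[0,3L-U_1]$ is *visited* if some $m\in[2,T-1]$ satisfies

$$\zeta\le\ell_m\le\zeta+U_1,\qquad u_m,u_{m+1}\le U_1. \tag{S5}$$

If $\ell_T\ge3L$, some $m$ has $\ell_m<\zeta+U_1\le\ell_{m+1}$. This $m$ satisfies (S5) unless it is large. Hence, with probability at least $1/2$, the unvisited levels have measure at most $L/16$.

*Step 2: aiming at the expanding direction.* Fix $\zeta$. Condition on the first $m$ satisfying (S5) and on the kicks in windows $2,\dots,m-1$. This reveals nothing about $(a_0',b_0')$, the amplitudes of kick $0$, nor about kick $1$ or $\sigma_m$.

Let $\theta_*$ be the direction most contracted by the matrix $G(m,2)$. If $|\theta(2)-\theta_*|\le e^{-\ell_m}$, then $|G(m,2)e_{\theta(2)}|^2\le2e^{-\ell_m}$, that is,

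$$M(m,2)\ge e^{\ell_m}/2. \tag{S6}$$

Let $\tilde v$ be the kick-free solution on $[1,2]$ that ends at phase $\theta_*$. By Lemmas 1(a) and 3, for suitable $c$ and $R$, with probability at least $1/2$ we have

$$X(1)\ge cx,\qquad|v(\sigma_1^-)|\le R,\qquad|\tilde v(\sigma_1)|\le R.$$

On this event, consider the variables $(a,v^+)$ of kick $1$.

* Every $v^+$ within $ce^{-\ell_m}$ of $\tilde v(\sigma_1)$ yields (S6).
* For each such $v^+$, Lemma 1(a) gives $|\cos\theta(\sigma_m^-)|\ge c$ for at least half of the values of $\sigma_m$.
* For each such pair $(v^+,\sigma_m)$, the variable $\delta\theta(\sigma_m^-)$ is affine in $a$. By (S4) and (S6), its slope has modulus at least $ce^{\ell_m}x$.

The density of $(a,v^+)$ is bounded below on the compact range involved. So for some $c_0\in(0,1]$,

$$\mathbb P(Z\ge c_0e^\zeta x)\ge ce^{-\zeta}\,\mathbb P(\zeta\text{ is visited}).$$

*Step 3: summing over levels.* For $y\in[1,\Lambda]$, the levels $\zeta(y)=\log(hy/c_0)$ fill an interval of length $L/8$ inside $[0,3L-U_1]$. Therefore

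$$\mathbb E\,\psi\Big(\frac Z{hx}\Big)\ge\int_1^\Lambda\mathbb P(Z\ge hyx)\,dy\ge\frac ch\int_1^\Lambda\mathbb P(\zeta(y)\text{ is visited})\,\frac{dy}y\ge\frac ch\cdot\frac L{32}.\qquad∎$$

### E. Transmission across a synapse

**Lemma 7.** *Let $j\to k$ and $n'=n+1+\Delta$. Suppose that the input of $j$, and the input of $k$ from neurons other than $j$, are deterministic together with their derivatives. Suppose also that $u_{j,n},u_{j,n+1},u_{k,n'}\le U$ surely. Then*

$$\mathbb P\big(X_k(n')\ge cwX_j(n)\,\big|\,\mathcal F_n\big)\ge c.$$

*Proof.* Put $Q=|q_0|+U$ and consider the kick of $j$ in window $n+1$. By Lemmas 1(a) and 3, with probability at least $1/4$ it occurs in the first half of the window, with $|v^-|\le R$ and $X_j(n+1)\ge cX_j(n)$. The density of its variables $(a,v^+)$ is then bounded below on $[a_0,1]\times[R_Q,R_Q+1]$.

Fix such a $v^+$, and fix the kicks of $k$ before time $n'$. By Lemma 1(b,c), the next spike $t_1$ of $j$ lies in the first three quarters of the window. No further spike follows within time $\eta=\min(1/4,4/Q)$. By (S2) and (S4), $|\partial_a\delta t_1|\ge cX_j(n)$.

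Let $t_*=t_1+\Delta$, and suppose $\sigma=\sigma_{k,n'}\in(t_*,t_*+\eta)$. Among the spikes that reach $k$ before $\sigma$, only $t_1$ has a derivative that depends on $a$. By (S2) and (S3),

$$\partial_a\delta\theta_k(\sigma^-)=-w_{kj}\,(\partial_a\delta t_1)\,M_k(\sigma,t_*)\,f(\sigma),$$

$$f(\sigma)=\cos^2\theta_k(t_*)-\frac1{\tau_s}\int_{t_*}^\sigma\frac{\cos^2\theta_k(r)\,\kappa(r-t_*)}{M_k(r,t_*)}\,dr .$$

Here $\theta_k$ and $M_k$ refer to the kick-free continuation from time $n'$, so $c\le M_k\le C$.

By Lemma 1(a), $|\cos\theta_k|\ge c$ on a subset of $(t_*,t_*+\eta)$ of measure at least $\eta/2$. The function $f$ is nonincreasing, and $f'\le-c'$ on this subset for some $c'>0$. So the part of the subset where $|f|\le c'\eta/8$ has measure at most $\eta/4$.

Thus, for $\sigma$ in a set of measure at least $\eta/4$, the quantity $\delta\theta_k(\sigma^-)\cos\theta_k(\sigma^-)$ is affine in $a$ with slope of modulus at least $cwX_j(n)$. Integrating over $a$, $\sigma$ and $v^+$ proves the lemma. ∎

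## III. Stability below the threshold

We prove part (i). Since $Kw\le1$, Lemma 2 bounds all inputs and spike counts by constants. Put

$$\alpha=1-1/L,\qquad\xi_k(n)=\sup_{[n,n+1]}|\delta\theta_k|,\qquad\mu_n=\max_k\mathbb E\,\xi_k(n)^\alpha.$$

Let $\iota=1$ if $p$ is a weight and $\iota=0$ otherwise. By (S3), the total variation $J_k(m)$ of $\delta I_k$ in window $m$ satisfies

$$J_k(m)\le Cw\sum_{j\to k}\sum_{i<m}e^{-(m-i)/\tau_s}\xi_j(i)+C\iota .$$

Let $H=\lceil C_1L\rceil$, with $C_1$ chosen below. For $n>H$, Eq. (S2) gives

$$\xi_k(n)\le e^{g_n}\Big[M(n,n-H)\,\xi_k(n-H-1)+\sum_{m=n-H}^{n-1}M(n,m+1)\,e^{g_m}J_k(m)+J_k(n)\Big].$$

Raise this to the power $\alpha$, which is a subadditive operation. Condition on the kicks before time $n-H$ and on all kicks of the other neurons. By (L1), the input and the $J_k(m)$ become deterministic, so Lemma 5 applies. We obtain

$$\mu_n\le Ce^{-cH/L}\mu_{n-H-1}+CKw^\alpha\sum_{i<n}e^{-c(n-i)/L}\mu_i+CL\iota . \tag{S7}$$

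The same argument, started at time $0$, shows that $\mu_0,\dots,\mu_H$ are finite.

Rewrite (S7) for $\tilde\mu_n=e^{cn/(2L)}\mu_n$. The coefficients of the earlier terms then sum to at most $Ce^{-cC_1/2}+CKw^\alpha L$. If $w\le\varepsilon/(KL)$ with $\varepsilon\le1$, then

$$Kw^\alpha L\le\varepsilon^\alpha(KL)^{1/L}\le e^2\sqrt\varepsilon.$$

For large $C_1$ and small $\varepsilon$, the coefficients therefore sum to at most $1/2$.

If $\iota=0$, the sequence $\tilde\mu_n$ is bounded. Then $\sum_ne^{cn/(4L)}\xi_k(n)^\alpha$ has finite mean and is almost surely finite. If $\iota=1$, Eq. (S7) itself shows that $\mu_n$ is bounded. Since $|\delta t_{\rm sp}|\le\xi_k(n)$ for spikes of $k$ in window $n$, both claims of (i) follow. ∎

## IV. Explosion above the threshold

### A. Choice of constants

By Lemma 2 and (N3), we can fix a constant $U$ such that at each time at most $\beta N$ neurons fail to be $U$-calm, where

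$$\beta\le\min(1/48,\ Kw^2).$$

If $Kw\le B$, we can take $\beta=0$. In the other case of (N3), Markov's inequality bounds the fraction by $C\|W\|^2/U^2$. Neither bound depends on $T$.

Lemma 2 also shows that a single synapse contributes a current of at most $Cw(1+Kw)\le C_*$. Apply Lemma 6 with $U+2C_*$ to obtain $T$ and $U_1$. Then apply Lemma 7 with $U_1$, and call its constant $c_1\le1$. Finally, set

$$\gamma=(KwL)^{1/16}\in(1,K^{1/16}].$$

Call $(j,m)$ *admissible* if $u_{j,m},u_{j,m+1}\le U_1$. This event belongs to $\mathcal F_m$. For an interval $A$ of integers, let $Z_j(A)$ be the maximum of $X_j(m)$ over admissible pairs $(j,m)$ with $m\in A$. Write $\bar y=\max(y,1)$, and for $z>0$ define

$$S(A,z,y)=\{j:Z_j(A)\ge z\bar y\}.$$

The *mass* of $(A,z)$ is

$$\sum_j\psi\big(Z_j(A)/z\big)=\int_0^\Lambda|S(A,z,y)|\,dy.$$

It is subadditive in $A$. Call $(A,z)$ *supercritical* if $|A|\le T$ and

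$$\int_0^\Lambda\big(|\Gamma(S(A,z,y))|-|A|\beta N\big)_+\,dy\ge N/48 .$$

### B. One generation

**Lemma 8.** *Let $A$ start at $n$ with $|A|\le T$, and let $z>0$ be $\mathcal F_n$-measurable. Outside an event of conditional probability at most $e^{-c_KN}$, the following implication holds: if $(A,z)$ is supercritical, then so is $(A'',\gamma z)$ for some interval $A''\subset A':=[n,n+3T)$.*

*Proof.* All probabilities are conditional on $\mathcal F_n$. Let $Y_k=\psi(Z_k(A')/(\gamma z))$. Let $\mathcal G_k$ be generated by $\mathcal F_n$ and the kicks of all neurons other than $k$.

*Step 1: one postsynaptic neuron.* Fix $k$ and $y\in[0,\Lambda]$. Among the admissible pairs $(j,m)$ with $j\to k$, $m\in A$ and $X_j(m)\ge z\bar y$, select the earliest, breaking ties by index. Let $E_k(y)$ be the event that such a pair exists and that $k$ is $U$-calm at $m'=m+1+\Delta$. We claim that

$$\mathbb P\Big(\mathbb E[Y_k\mid\mathcal G_k]\ge\frac{cwL}\gamma\,y\Big)\ge\frac{c_1}2\,\mathbb P(E_k(y)). \tag{S8}$$

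Fix $(j,m)$. Let $\mathcal H\subset\mathcal G_k$ be generated by $\mathcal F_n$, the kicks of all neurons other than $j$ and $k$, and the kick variables of $j$ that belong to $\mathcal F_m$. Let $E'$ be the event that $(j,m)$ is selected and that the input of $k$ *without the contribution of $j$* is $(U+C_*)$-calm at $m'$. This event has three properties:

* It belongs to $\mathcal H$, by (L1) and (L2).
* It contains the part of $E_k(y)$ on which $(j,m)$ is selected.
* On it, the full input of $k$ is $(U+2C_*)$-calm at $m'$, whatever $j$ does.

Let $\mathcal T=\{X_k(m')\ge c_1wz\bar y\}$. Lemma 7, applied given $\mathcal H$ and $\mathcal F_m$, shows that $\mathbb P(\mathcal T\mid\mathcal H)\ge c_1$ on $E'$. Consequently,

$$\mathbb P\big(\mathbb P(\mathcal T\mid\mathcal G_k)\ge c_1/2\ \big|\ \mathcal H\big)\ge c_1/2\quad\text{on }E'.$$

Now apply Lemma 6 given $\mathcal G_k$ and $\mathcal F_{m'}$, with $x=c_1wz\bar y$ and $h=\gamma/(c_1w\bar y)$. We have $1\le h\le K^2$, because $1/(KL)\le w\le B/\sqrt K$. Also $m'+T<n+3T$. Hence, on $E'$,

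$$\mathbb E[Y_k\mid\mathcal G_k]\ge\mathbb P(\mathcal T\mid\mathcal G_k)\,cL/h.$$

The events $E'$ for different pairs $(j,m)$ are disjoint. Summing over them gives (S8).

Integrating (S8) over $y$ yields, for a constant $c_2>0$,

$$\mathbb E\,Y_k\ge\frac{96c_2wL}\gamma\int_0^\Lambda\mathbb P(E_k(y))\,dy. \tag{S9}$$

*Step 2: concentration.* By (S9), the sum

$$\Sigma=\sum_k\Big(Y_k-\frac{96c_2wL}\gamma\int_0^\Lambda\mathbf 1_{E_k(y)}\,dy\Big)$$

has nonnegative mean. It is a function of $N$ independent blocks of variables, namely the remaining kicks of each neuron. By locality, changing one block changes at most $C_K$ terms, each by at most $C_K$. The bounded differences inequality [24] gives $\Sigma\ge-c_2wLN/\gamma$ outside an event of probability at most $e^{-c_KN}$.

For $k\in\Gamma(S(A,z,y))$, the event $E_k(y)$ fails only if $k$ is not calm at one of $|A|$ fixed times. So

$$\sum_k\mathbf 1_{E_k(y)}\ge\big(|\Gamma(S(A,z,y))|-|A|\beta N\big)_+.$$

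If $(A,z)$ is supercritical, the mass of $(A',\gamma z)$ therefore satisfies

$$\sum_kY_k\ge c_2wLN/\gamma. \tag{S10}$$

*Step 3: the case $Kw\le K^{1/4}$.* Split $A'$ into three intervals of length $T$. By (S10), one of them, $A''$, has mass at least $c_2wLN/(3\gamma)$. This is at least $N_*:=N/(12K)$ as soon as

$$4c_2(KwL)^{15/16}\ge1,$$

which holds for $w\ge C/(KL)$.

The function $y\mapsto|S(A'',\gamma z,y)|$ is nonincreasing, and it is constant on $[0,1]$. It is therefore either at least $N_*$ on $[0,1]$ or less than $N_*$ everywhere. In both cases $\int_0^\Lambda\min(|S|,N_*)\,dy\ge N_*$. By (N2), $\int_0^\Lambda|\Gamma(S)|\,dy\ge N/24$.

Since $\beta\le Kw^2\le K^{-1/2}$, we have $\Lambda T\beta\le1/48$. Thus $(A'',\gamma z)$ is supercritical.

*Step 4: the case $Kw>K^{1/4}$.* By (S10), some one-point interval $A''\subset A'$ has mass at least $c_2wLN/(3T\gamma)$. For $y\in[0,1]$ this gives

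$$|S(A'',\gamma z,y)|\ge\frac{c_2wLN}{3T\gamma\Lambda}\ge cK^{1/16}\,\frac NK\ge N_*.$$

Hence $|\Gamma(S)|-\beta N\ge N/48$ on $[0,1]$, and $(A'',\gamma z)$ is supercritical. ∎

**Corollary 9.** *Let $n$ be a finite stopping time with $z=\min_kX_k(n)>0$, and let $r\ge1$. With conditional probability at least $1-C_Kr^2e^{-c_KN}$, some sensitivity reaches $\gamma^rz$ at a time in $[n,n+3rT]$.*

*Proof.* Calm neurons are admissible, so $(\{n\},z)$ is supercritical by (N2). Apply Lemma 8 to all intervals of length at most $T$ that start in $[n,n+3rT]$, and to all scales $\gamma^iz$ with $0\le i<r$. After a union bound, we may iterate its implication $r$ times. A supercritical pair $(A,\gamma^rz)$ requires a sensitivity of at least $\gamma^rz$ at some time in $A$. ∎

### C. Spreading to all neurons

By Lemma 2, all inputs are bounded by $C_K$. So Lemmas 3 and 7 apply at every neuron and time, with constants that depend on $K$. In particular, a positive sensitivity almost surely stays positive. Define the largest loss in one step,

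$$D_n=\max_{k:X_k(n)>0}\big(\log X_k(n)-\log X_k(n+1)\big)_+.$$

Lemma 3 gives $\mathbb P(D_n>x\mid\mathcal F_n)\le C_KNe^{-x/3}$. Hence

$$\mathbb E[D_n+D_n^2\mid\mathcal F_n]\le C_KN. \tag{S11}$$

Suppose that some sensitivity is positive at a stopping time. We define a *spreading phase* starting there. By strong connectivity, there is a directed walk of length at most $N^2$ that starts at the most sensitive neuron and visits every neuron. For its first edge, observe successive blocks of $\Delta+1$ windows until the event of Lemma 7 occurs. Then do the same for the next edge, and so on.

The duration of the phase is dominated by $\Delta+1$ times a sum of $N^2$ geometric variables with success probability $c_K$. At its end,

$$\log\min_kX_k(\text{end})\ge\log\max_kX_k(\text{start})-C_KN^2-\sum_{n\in\text{phase}}D_n. \tag{S12}$$

The duration has conditional mean at most $C_KN^2$. By (S11), the total loss in (S12) has conditional mean at most $C_KN^3$. Since the duration has exponential tails, both have conditional second moments bounded uniformly in the past.

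### D. Infinite time

We first check that some sensitivity becomes positive. If $p=v_k(0)$, then $X_k(0)>0$ almost surely.

If $p=w_{kj}$, let $t_*$ be the first arrival of a spike of $j$ at $k$, which is almost surely finite. All tangent variables vanish before $t_*$. On $[t_*,t_*+2)$, we therefore have $\delta I_k=s_j\,dr$ with $s_j>0$. The next kick of $k$ falls into this interval, so the sensitivity there is positive by (S2).

In either case, one spreading phase yields a finite stopping time $n_0$ at which all sensitivities are positive.

Set $r=N^4$ and divide the subsequent time into epochs. Epoch $i$ starts at $n_i$ with $z_i=\min_kX_k(n_i)$. It first waits until some sensitivity reaches $\gamma^rz_i$, but for at most $3rT$ windows. It then runs one spreading phase, which ends at $n_{i+1}$.

Let $\Phi_i$ be the event that the wait fails. Then $\log(z_{i+1}/z_i)$ is at least

$$R_i=r\log\gamma\;\mathbf 1_{\Phi_i^c}-\mathbf 1_{\Phi_i}\sum_{n\in\text{wait}}D_n-C_KN^2-\sum_{n\in\text{phase}}D_n .$$

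By Corollary 9, (S11) and Cauchy–Schwarz, the conditional mean of the second term tends to zero as $N\to\infty$. The last two terms have conditional mean $O_K(N^3)$, which is small compared with $r=N^4$. So for $N\ge N_0(K)$,

$$\mathbb E[R_i\mid\mathcal F_{n_i}]\ge\tfrac12r\log\gamma,\qquad\mathbb E[n_{i+1}-n_i\mid\mathcal F_{n_i}]\le4rT.$$

Both variables have conditional second moments bounded uniformly in $i$. The strong law for martingales gives, almost surely,

$$\liminf_i\frac{\log z_i}i\ge\tfrac12r\log\gamma,\qquad\limsup_i\frac{n_i}i\le4rT.$$

Within epoch $i$, the value of $\log\min_kX_k$ falls below $\log z_i$ by at most the sum of the $D_n$ over that epoch. These sums have bounded second moments, so they are almost surely $o(i)$ by the Borel–Cantelli lemma. Therefore

$$\liminf_{n\to\infty}\frac1n\log\min_kX_k(n)\ge\frac{\log\gamma}{8T}\ge c\,\frac{\log(KwL)}L .$$

Finally, apply Lemma 3 with $\varepsilon=n^{-2}$ and use the Borel–Cantelli lemma again. For all large $n$, every spike of every neuron $k$ in window $n+1$ satisfies $|\delta t_{\rm sp}|\ge n^{-4}X_k(n)$. There are finitely many parameters $p$, so part (ii) follows. ∎

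## V. Random networks satisfy the assumptions

Fix a large $K$, and match $NK$ outgoing half-edges uniformly to $NK$ incoming ones. As $N\to\infty$, the numbers of short cycles have Poisson limits, by the standard moment computation for pairing models [25]. The cycle condition in (N1) thus holds with probability bounded away from zero. Properties that hold with probability tending to one survive conditioning on it.

*Connectivity.* The components of a regular digraph are strongly connected. The expected number of sets of size $m\le N/2$ with no outgoing edge is

$$\binom Nm\Big/\binom{NK}{mK}\le\binom Nm^{1-K}.$$

The sum over $m\ge1$ tends to zero.

*Expansion.* Let $|S|=m$ and $x=Km/N\le1/10$. Expose the outgoing edges of $S$ one at a time. Each hits a previously hit neuron with probability at most $x$. So $|\Gamma(S)|<Km/2$ has probability at most $(4x)^{Km/2}$. There are at most $(eK/x)^m$ such sets, and

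$$\sum_{1\le m\le N/(10K)}\big[4eK(4x)^{K/2-1}\big]^m\to0$$

by dominated convergence. Larger sets contain a subset of size $\lfloor N/(10K)\rfloor$, which gives (N2).

*Norm.* We use the following theorem [26]. Take a $K$-regular graph in which every ball of some radius $r\gg(\log\log N)^2$ contains at most one cycle. Then a uniformly random signing of its edges has spectral norm at most $2\sqrt{K-1}+o(1)$ with high probability.

The bipartite graph between presynaptic and postsynaptic copies of the neurons is a random regular bipartite graph. With high probability it has the required property for $r$ of order $\log N$ [27]. Hence independent symmetric weights $\pm w$ give $\|W\|\le2\sqrt K\,w$ with high probability.
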